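# The price of sufficient decrease for Hölderian min-max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hölder gradient methods of Bolte, Glaudin, Pauwels and Serrurier solve min-max problems by descent on the value function. If its gradient is $\nu$-Hölder with known constants, they reach accuracy $\epsilon$ in $O(\epsilon^{-(2+c)})$ steps, where $c=1/\nu-1$. We determine how far this exponent can be lowered by any first-order method obeying the same sufficient decrease principle. The answer is $2+\frac23c$, and $\frac23(2+c)$ for convex-concave problems. A simple inertial method attains both exponents. The matching lower bounds hold on semi-algebraic problems with a unique best response, even when all steps and momentum coefficients are chosen with full knowledge of the function.

## 1 Introduction

Many learning tasks take the form
$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}L(x,y).$$
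Bolte, Glaudin, Pauwels and Serrurier [4] observe that if the data are smooth and semi-algebraic, and the best response is unique and continuous, then the value function $g=\max_yL(\cdot,y)$ has a locally Hölder gradient. With a known global exponent $\nu$, their gradient method reaches $\|\nabla g\|\le\epsilon$ in $O(\epsilon^{-(2+c)})$ steps, where
$$c=\frac1\nu-1,$$
see [4, Proposition 2.7] and [18]. Their backtracking variant has a similar overhead, set by its search.

The convergence proofs of [4] rest on an abstract recipe [4, Theorem C.5] in the tradition of [2, 5]. Its two hypotheses amount to the strong descent condition of Absil, Mahony and Andrews [1]:
$$g(x_{n+1})\le g(x_n)-\delta\,\|\nabla g(x_n)\|\,\|x_{n+1}-x_n\|.\tag{1.1}$$
This leaves room for long steps, momentum and quasi-Newton directions. Can any of them remove the overhead $c$?

**Two thirds.** Exactly one third of the overhead can be removed. The rest is forced by (1.1), and it is unbounded as $\nu\to0$.

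Earlier lower bounds address other questions. Those of [6, 8, 10, 11] concern unrestricted methods, and their exponents stay bounded. For convex Hölder functions this is unavoidable: Pelleriti et al. [15] make the gradient small with exponent $2/(1+3\nu)$ at a fixed initial distance. The bounds of [12, 9] concern gradient descent with a schedule fixed before the function. Here one function defeats all step sizes and all momentum rules.

We borrow several ideas. Hiding coordinates from the algorithm is classical [13, 6]. Smoothing a nonsmooth example to obtain a Hölder one follows [8]. Norms of positive parts are also used to control a Lipschitz constant in [10]. Our algorithm averages tangent planes as in [17, 13], and treats Hölder continuity as inexact smoothness [7]. An exponent $2/3$ also appears in [14], in an upper bound for the fast gradient method, which does not enforce (1.1).

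**Contributions**

- We give an inertial method satisfying (1.1) with complexity $O(\epsilon^{-(2+2c/3)})$, and $O(\epsilon^{-2(2+c)/3})$ when $g$ is convex (Theorem 2.4).
- We prove that both exponents are optimal among first-order sequences satisfying (1.1) (Theorem 3.1). This is the main result.
- It follows that sufficient decrease excludes full acceleration, even for convex functions with Lipschitz gradient. Its optimal exponent there is $4/3$, against $2$ for the gradient method and $1$ without restriction.

## 2 Descent methods *à la* Hölder

### 2.1 Framework: value functions and descent sequences

A function $g$ is *$\ell$-weakly convex* if $g+\frac\ell2\|\cdot\|^2$ is convex. If each $\nabla_xL(\cdot,y)$ is $\ell$-Lipschitz, the value function is $\ell$-weakly convex, as a supremum of such functions. We normalize the Hölder constant and the initial gap by scaling.

**Assumption 2.1 (Standing assumptions).** The function $g:\mathbb R^d\to\mathbb R$ is $C^1$, semi-algebraic and $\ell$-weakly convex. Moreover $g(0)-\inf g\le1$ and
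$$\|\nabla g(x)-\nabla g(x')\|\le\|x-x'\|^\nu\quad\text{for all }x,x'.$$

We take $\nu\in\,]0,1[$ if $\ell>0$, and $\nu\in\,]0,1]$ if $\ell=0$. The dimension is arbitrary. Set
$$p_*=2+\tfrac23c\quad\text{if }\ell>0,\qquad\qquad p_*=\tfrac23(2+c)\quad\text{if }\ell=0.$$

**Proposition 2.2 (Realization as a min-max problem).** Any $g$ satisfying Assumption 2.1 is the value function of a problem with the following properties:

- $\mathcal Y$ is closed, convex and semi-algebraic;
- $L$ is a quadratic polynomial, affine in $y$, and $\nabla_xL(\cdot,y)$ is $\ell$-Lipschitz;
- the best response is single valued and continuous.

Thus Assumptions 2.1 and 2.2 of [4] hold for all our examples.

**Definition 2.3 (Descent sequences).** Let $\delta\in\,]0,1[$. A *$\delta$-descent sequence* for $g$ starts at $x_0=0$, satisfies (1.1), and obeys
$$x_{n+1}\in\operatorname{span}\{\nabla g(x_0),\dots,\nabla g(x_n)\}.$$

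The coefficients may depend on $g$ in any way, so line searches are free. Algorithms 1–3 of [4] produce such sequences.

### 2.2 The inertial Hölder method

> **Algorithm 1: Inertial Hölder method**
>
> **Input:** $\epsilon>0$ and an integer $m\ge1$. Set $\lambda=(\epsilon/40)^c$.
>
> **Initialization:** $x_0$, and $\bar q_0=q_0=\nabla g(x_0)$.
>
> **For** $n=0,1,\dots$, while $\|q_n\|>\epsilon$:
>
> 1. Set $x_n'=x_n-\lambda q_n$. Call an integer $k$ *acceptable* if
> $$g(x_n'-\lambda k\bar q_n)\le g(x_n')-\tfrac14\lambda k\|\bar q_n\|^2.$$
> 2. If $\|q_n-\bar q_n\|>\frac12\|q_n\|$, set $k_n=0$. Otherwise find an acceptable $k_n\in\{0,\dots,m-1\}$ such that $k_n=m-1$ or $k_n+1$ is not acceptable.
> 3. Set $x_{n+1}=x_n'-\lambda k_n\bar q_n$ and $q_{n+1}=\nabla g(x_{n+1})$.
> 4. Set $\bar q_{n+1}=\bar q_n+\frac{k_n+1}{4m^2}(q_{n+1}-\bar q_n)$.

Since $0$ is acceptable, bisection finds $k_n$ with $O(\log(m+1))$ calls to the max-oracle.

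**Theorem 2.4 (Complexity of the inertial Hölder method).** Under Assumption 2.1, suppose that $g(x_0)\le g(0)$ and $\ell\lambda\le1/8$. The last condition holds for small $\epsilon$. Then:

1. the iterates satisfy (1.1) with $\delta=1/8$;
2. for an absolute constant $C_0$, the number of iterations is at most
$$\frac{C_0}{\epsilon^2}\Big(\frac1{\lambda m}+m^2\big(\|\nabla g(x_0)\|^2+\ell\big)\Big);$$
3. with suitable $m$, and restarts if $\ell=0$, the method produces a $\frac18$-descent sequence that reaches $\|\nabla g\|\le\epsilon$ in $O(\epsilon^{-p_*})$ steps. The constant depends only on $\nu$ and $\ell$.

## 3 A lower bound for min-max problems

### 3.1 The main result

**Theorem 3.1 (No descent sequence does better).** Fix $\nu$, $\ell$, $\delta\in\,]0,1[$ and $\eta>0$. For every sufficiently small $\epsilon$, there is a function $g$ satisfying Assumption 2.1 such that every $\delta$-descent sequence for $g$ has
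$$\|\nabla g(x_n)\|>\epsilon\qquad\text{for all }n\le\epsilon^{-p_*+\eta}.$$
If $\ell=0$, this function has a minimizer of norm at most $1/\epsilon$.

The scope of the theorem calls for three comments.

— The function and its dimension depend on $\epsilon$, as usual in dimension-free complexity.

— Directions are built from gradients at the iterates. Methods that also use gradients at auxiliary points are not covered, nor is mere monotonicity ($\delta=0$).

— For steps along $-\nabla g(x_n)$ alone, the optimal exponent lies in $[p_*,2+c]$. We do not determine it.

**Remark 3.2 (The obstacle is descent).** For a convex function with $(1,\nu)$-Hölder gradient and a minimizer within distance $R$, the method of [15, Theorem 5.3] reaches accuracy $\epsilon$ with $O((R^\nu/\epsilon)^{2/(1+3\nu)})$ gradients. On our convex examples its exponent is at most $\frac{2(1+\nu)}{3\nu+1}<2$. Descent sequences need $p_*=\frac{2(1+\nu)}{3\nu}$.

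**Remark 3.3 (Min-min problems have no overhead).** Let $g=\min_yL(\cdot,y)$ with each $\nabla_xL(\cdot,y)$ $\ell$-Lipschitz. Freezing the best response gives the standard bound $g(x-\nabla g(x)/\ell)\le g(x)-\|\nabla g(x)\|^2/(2\ell)$. A constant step therefore achieves $O(\epsilon^{-2})$ for every $\nu$. The two problems treated in parallel in [4] have different complexities.

### 3.2 The hard function

**Rationale.** The function has a valley in which an advance of length $h$ meets a new obstacle of height about $h^{3/2}$. On the obstacle the gradient is large, so (1.1) prevents further progress until it is removed. Removing it is a smaller copy of the original problem. If an obstacle of height $m$ costs $m^{2/3}$, every advance has the same cost per unit length. The difficulty is to nest many levels while keeping the gradient moderate.

**Parameters.** Fix $\delta$ and an integer $J\ge2$. From now on, $C$ denotes positive constants depending only on $(\delta,J)$, and $B$ is a power of two, large in terms of $(\delta,J)$. Let $M\in[1,2^B]$ be an integer and let $\mathcal H$ be the set of powers of two in $[B^{-J},B^{-1}]$. Set
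$$A=(27|\mathcal H|)^J,\qquad\omega=A^{-2},\qquad K=A^5,\qquad\mu=A^{-9},\qquad\tau=B^{-3J/2}.$$
Thus $A$ tends to infinity like a power of $\log B$. We write $a^+=\max\{a,0\}$, coordinatewise for vectors.

**The tree.** The root $o$ has depth $0$, size $m_o=1$ and range $R_o=M$. A node $\pi$ of depth less than $J$ has the children
$$\alpha=(\pi,h,s),\qquad h\in\mathcal H,\quad s\in h\mathbb Z\cap[14h,R_\pi],$$
of size $m_\alpha=\mu h^{3/2}m_\pi$ and range $R_\alpha=1$.

Let $\psi_\alpha$ be the identity of $\mathbb R$, with one exception: if $M\ge2$, then $\psi_o$ is the odd function with $\psi_o'(t)=\min\{1,(2-|t|)^+\}$.

Each node $\alpha$ owns the following coordinates of $x$:

- one coordinate $v_\alpha$;
- one coordinate $r_\alpha$, unless $\alpha=o$;
- one coordinate $w_{\alpha,h,s}$ for each power of two $h\ge B^{-2}$ and each $s\in h\mathbb Z\cap\,]0,R_\alpha]$.

**The layers.** We define functions of $(x,\zeta)\in\mathbb R^d\times\mathbb R$ by induction on the depth. Start with
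$$F_{-1}=0,\qquad a_o=2M,\qquad e_o=a_o-v_o,\qquad P_0=\hat P_0=e_o^+.$$
For a node $\alpha$ of depth $j\geq0$, put
$$F_j=F_{j-1}+P_j,\qquad f_\alpha=F_{j-1}+a_\alpha,\qquad T_\alpha=a_\alpha-P_j=f_\alpha-F_j.$$
Its *clock* is $t_\alpha=T_\alpha/m_\alpha$ and its *work* is $u_\alpha=K^jv_\alpha/m_\alpha$.

For $\alpha=(\pi,h,s)$ of depth $j\ge1$, put
$$\theta_\alpha=\psi_\pi(t_\pi-s)/h,\qquad a_\alpha=m_\alpha\theta_\alpha-K^{j-1}r_\alpha,\qquad e_\alpha=a_\alpha-K^jv_\alpha,$$
$$b_\alpha=Km_\alpha(2\theta_\alpha^+-12)-K^jr_\alpha,\qquad b'_\alpha=-K^jv_\alpha-m_\alpha.$$
With the maximum and the vectors indexed by the nodes of depth $j$, set
$$\hat P_j=\max\Big\{\max_\alpha e_\alpha,\ \|b^+\|+\|b'^+\|\Big\},\qquad P_j=\max\big\{\hat P_j,\ \omega(\zeta-F_{j-1})\big\}.$$
Note that $P_j\ge0$, and that $t_\alpha\le u_\alpha$ because $P_j\ge e_\alpha$. Finally, define the *walls* and the total
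$$\chi_{\alpha,h,s}=A^2m_\alpha h\,\psi_\alpha\Big(\frac{u_\alpha-s}h\Big)-B^2w_{\alpha,h,s},\qquad W=\|\chi^+\|,\qquad\Gamma=F_J+W.$$

The terms $e_\alpha$ are the obstacles. The terms $b,b'$ prevent many obstacles from being active together, which would average out their gradients. The walls limit the work done in one step. The term in $\zeta$ hides a small obstacle until the function value is close to its height.

**Proposition 3.4 (Properties of the hard function).** The equation $\zeta=\Gamma(x,\zeta)$ has a unique solution $\Phi(x)$. Evaluate all the above functions at $\zeta=\Phi(x)$, and set $Q_j=\Phi-F_j\ge0$. Then:

1. $\Phi$ is semi-algebraic and nonnegative, and $\Phi(0)=2M$;
2. $\Phi$, $Q_j$, $T_\alpha$, $b_\alpha$ and the walls are $B^3$-Lipschitz;
3. $\Phi$ is $B^3$-weakly convex, and convex if $M=1$;
4. if $0\le j\le J$ and $Q_{j-1}(z)>0$, every subgradient of $\Phi$ at $z$ has norm at least $K^j/A$.

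Let $\phi$ be the Moreau envelope of $\Phi$ with parameter $\kappa=\tau B^{-6}$ (see Appendix A).

**Proposition 3.5 (Descent sequences are slow).** Every $\delta$-descent sequence for $\phi$ satisfies $\|\nabla\phi(x_n)\|\ge1/A$ for all $n<MB^{J-1}$.

## A Extra material

We use the following standard facts [16, 3]. Let $\Phi$ be $\Lambda$-Lipschitz and $\rho$-weakly convex, and let $\kappa>0$ satisfy $\kappa\rho\le1/2$. In the Moreau envelope
$$\phi(x)=\min_z\ \Phi(z)+\frac{\|z-x\|^2}{2\kappa},$$
the objective is strongly convex. Call its minimizer $z(x)$. Then $\phi$ is $C^1$ and $2\rho$-weakly convex, $0\le\Phi-\phi\le\kappa\Lambda^2/2$, and
$$\nabla\phi(x)=\frac{x-z(x)}\kappa\in\partial\Phi(z(x)).$$
This gradient is $1/\kappa$-Lipschitz and bounded by $\Lambda$. If $\Phi$ is semi-algebraic, so is $\phi$, by the Tarski–Seidenberg theorem.

For our function, $\|x-z(x)\|\le\tau B^{-3}$. Proposition 3.4 therefore gives, for $0\le j\le J$,
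$$0\le\Phi-\phi\le\tau,\qquad\qquad Q_{j-1}(x)>\tau\ \Longrightarrow\ \|\nabla\phi(x)\|\ge K^j/A.\tag{A.1}$$

## B Proofs

**Proof of Proposition 2.2.** Let $G=g+\frac\ell2\|\cdot\|^2$ and let $\mathcal Y$ be the epigraph of its conjugate $G^*$. This set is closed, convex and semi-algebraic. Put $L(x,(y,s))=\langle x,y\rangle-s-\frac\ell2\|x\|^2$. By Fenchel duality the maximum equals $g(x)$. It is attained only at $y=\nabla G(x)$, $s=\langle x,y\rangle-G(x)$, which is continuous in $x$. ∎

**Proof of Theorem 2.4.** Put $\epsilon_0=\epsilon/40$. Integrating $r^\nu\le\max\{\epsilon_0,r/\lambda\}$ gives
$$g(x')\le g(x)+\langle\nabla g(x),x'-x\rangle+\frac{\|x'-x\|^2}{2\lambda}+\frac{\lambda\epsilon_0^2}2.\tag{B.1}$$

*Item 1.* Let $A_n=\lambda(\|q_n\|^2+k_n\|\bar q_n\|^2)$. By (B.1) and acceptability, $g(x_n)-g(x_{n+1})\ge A_n/4$. If $k_n>0$, then $\|\bar q_n\|\ge\|q_n\|/2$. Hence $A_n\ge\frac12\|q_n\|\|x_{n+1}-x_n\|$, which proves item 1. We also get $\sum A_n\le4$.

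*Item 2.* Suppose that iterations $0,\dots,N-1$ are performed. Write
$$t=4m^2,\quad j_n=k_n+1,\quad\rho_n=j_n/t\le\tfrac14,\quad\xi_n=q_n-\bar q_n,\quad\tilde x_n=x_n-\lambda\xi_n.$$
Then $x_{n+1}=\tilde x_n-\lambda j_n\bar q_n$ and $\xi_{n+1}=(1-\rho_n)(q_{n+1}-\bar q_n)$. By Cauchy–Schwarz, $s_n:=\|x_{n+1}-x_n\|$ satisfies $s_n^2\le\lambda j_nA_n$.

Step 4 expresses $\bar q_n$ as a convex combination $\sum_{i\le n}\gamma_{n,i}q_i$. Define
$$G_n(x)=g(x)-\sum_i\gamma_{n,i}\big(g(x_i)+\langle q_i,x-x_i\rangle\big),\qquad S_n(x)=\sum_i\gamma_{n,i}\|x-x_i\|^2.$$
Weak convexity gives $G_n\ge-\frac\ell2S_n$.

We first bound $S_n$. Since $\sqrt{S_n}$ is $1$-Lipschitz,
$$S_n(x_{n+1})-S_n(x_n)\le2s_n\sqrt{S_n(x_{n+1})}\le\frac{\rho_n}2S_n(x_{n+1})+\frac{2s_n^2}{\rho_n}.$$
Also $S_{n+1}(x_{n+1})=(1-\rho_n)S_n(x_{n+1})$. Summing yields
$$S_N(x_N)+\frac12\sum_{n<N}\rho_nS_n(x_{n+1})\le8t\lambda.\tag{B.2}$$

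Next, weak convexity, step 4 and (B.1) give respectively
$$G_n(x_{n+1})\le G_n(\tilde x_n)-\lambda j_n\langle q_{n+1}-\bar q_n,\bar q_n\rangle+\ell s_n^2+\ell\lambda^2\|\xi_n\|^2,$$
$$\frac{\lambda t}2\big(\|\bar q_{n+1}\|^2-\|\bar q_n\|^2\big)\le\lambda j_n\langle q_{n+1}-\bar q_n,\bar q_n\rangle+\frac\lambda4\|\xi_{n+1}\|^2,$$
$$G_{n+1}(\tilde x_{n+1})\le(1-\rho_n)G_n(x_{n+1})-\frac\lambda2\|\xi_{n+1}\|^2+\frac{\lambda\epsilon_0^2}2.$$
So $V_n=G_n(\tilde x_n)+\frac{\lambda t}2\|\bar q_n\|^2$ satisfies
$$V_{n+1}-V_n\le-\frac\lambda4\|\xi_{n+1}\|^2+\frac{\lambda\epsilon_0^2}2+\frac\ell2\rho_nS_n(x_{n+1})+\ell s_n^2+\ell\lambda^2\|\xi_n\|^2.$$
We have $\xi_0=0$, $V_0=\frac{\lambda t}2\|q_0\|^2$, $V_N\ge-\ell S_N(x_N)-\ell\lambda^2\|\xi_N\|^2$ and $\sum s_n^2\le t\lambda$. Summing, and using (B.2) and $\ell\lambda\le1/8$, we obtain
$$\sum_{n\le N}\|\xi_n\|^2\le4t\|q_0\|^2+72\ell t+4\epsilon_0^2N.\tag{B.3}$$

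Each iteration is of one of three types.

- No search is made. Then $\|\xi_n\|>\epsilon/2$.
- The search returns $m-1$. Then $A_n\ge\lambda m\epsilon^2/4$, which happens at most $16/(\lambda m\epsilon^2)$ times.
- The search finds that $k_n+1$ is not acceptable. Then $g(x_{n+1}-\lambda\bar q_n)>g(x_{n+1})-\frac\lambda4\|\bar q_n\|^2$. By (B.1), $\langle\bar q_n-q_{n+1},\bar q_n\rangle>\frac14\|\bar q_n\|^2-\frac12\epsilon_0^2$. Since $\|\bar q_n\|\ge\epsilon/2$, this gives $\|\xi_{n+1}\|\ge\epsilon/12$.

Thus $N\le16/(\lambda m\epsilon^2)+148\epsilon^{-2}\sum\|\xi_n\|^2$. Inserting (B.3) proves item 2, because $148\cdot4/40^2<1/2$.

*Item 3.* A step of unit length along $-\nabla g(0)$ shows that $\|\nabla g(0)\|\le2$. If $\ell>0$, take $m=\lceil\lambda^{-1/3}\rceil$.

If $\ell=0$, run the method successively with accuracies $\epsilon_i=2^{-i}$, $i\geq0$, until $\epsilon_i\le\epsilon$. Each run starts where the previous one ended, so its initial gradient has norm at most $2\epsilon_i$. With $m=\lceil(\lambda\epsilon_i^2)^{-1/3}\rceil$, it takes $O(\epsilon_i^{-2(2+c)/3})$ steps. These costs form a geometric sum. ∎

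**Proof of Proposition 3.4.** By Lemma C.1, $\Gamma(x,\cdot)$ is $C\omega$-Lipschitz. Hence $\zeta-\Gamma(x,\zeta)$ increases in $\zeta$ with slopes in $[\frac12,\frac32]$, and $\Phi$ is well defined.

*Item 1.* The graph of $\Phi$ is semi-algebraic, and $\Gamma\ge0$. At $(0,2M)$ all the $\theta_\alpha$ are negative, so $P_1=\dots=P_J=W=0$ and $\Gamma=2M$.

*Item 2.* A node with $\psi_\alpha=\mathrm{id}$ has at most $2B^2$ walls. If $M\ge2$, the root has at most $2B$ wall scales, so at any point at most $8B$ of its walls satisfy $|u_o-s|<2h$. Thus the map $v\mapsto\chi$ is $CA^2K^JB$-Lipschitz, and in particular $B^2$-Lipschitz. With Lemma C.1, all the listed functions are $CB^2$-Lipschitz.

*Item 3.* First let $M=1$. We show by induction that $F_j$ and the $f_\alpha$ are convex in $(x,\zeta)$. This is clear at depth $0$.

For $\alpha=(\pi,h,s)$ of depth $j$, the function $f_\alpha$ is $(1-\mu\sqrt h)F_{j-1}+\mu\sqrt h\,f_\pi$ plus an affine function, so it is convex.

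Next, $\hat P_j$ is a convex function of $((T_\pi)_\pi,r,v)$, nondecreasing in each $T_\pi$. At a given point $(x,\zeta)$, take a supporting affine function, with coefficients $\lambda_\pi\ge0$ on the $T_\pi$. The proof of Lemma C.1 shows that a small common increase of all the $T_\pi$ raises $\hat P_j$ by at most $\omega$ times as much. So $\sum\lambda_\pi\le\omega$. Consequently
$$F_{j-1}+\hat P_j\ \ge\ \Big(1-\sum\lambda_\pi\Big)F_{j-1}+\sum\lambda_\pi f_\pi+\text{an affine function},$$
with equality at the given point. Hence $F_{j-1}+\hat P_j$ is a supremum of convex functions. Therefore
$$F_j=\max\{F_{j-1}+\hat P_j,\ (1-\omega)F_{j-1}+\omega\zeta\}$$
is convex. Since $W$ is convex, so is $\Gamma$.

Now let $M\ge2$. Then $\psi_o(t_o-s)=\psi_o(v_o-s)$ for $s\le M$. At depth $1$, the functions $a_\alpha$ and $\hat P_1$ are suprema of affine functions plus functions of $v_o$ whose second derivatives are bounded by $2K\mu\sqrt{5|\mathcal H|}\le1$. So $F_1$ and the $f_\alpha$ become convex after adding $v_o^2/2$. The induction above preserves this property. In the same way, $W$ is $A^2B^2\sqrt{8B}$-weakly convex.

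In both cases $\Gamma+\frac\rho2\|x\|^2$ is jointly convex, with $\rho=0$ or $\rho=B^3/2$ respectively. Let $(x,\zeta)$ be the combination of $(x_1,\Phi(x_1))$ and $(x_2,\Phi(x_2))$ with weights $\gamma$ and $1-\gamma$. Then
$$\Gamma(x,\zeta)-\zeta\le\tfrac\rho2\gamma(1-\gamma)\|x_1-x_2\|^2.$$
By the slope bound, $\Phi(x)-\zeta$ is at most twice the right-hand side. Thus $\Phi$ is $2\rho$-weakly convex.

*Item 4.* Freeze $\zeta=\Phi(z)$. If $\Gamma$ decreases at some rate along a direction, $\Phi$ decreases at least at two thirds of that rate. It suffices to exhibit such a direction.

If $W>0$, moving $w$ along $\chi^+/\|\chi^+\|$ lowers $\Gamma$ at rate $B^2$, which is enough.

Otherwise let $i\ge j$ be the largest index with $P_i>0$. Then $\zeta-F_{i-1}=P_i$, so $P_i=\hat P_i$ nearby. If $i=0$, take $\dot v_o=1$. If $i\ge1$, take at depth $i$
$$\dot v_\alpha=K^{-i}\Big(\mathbf 1_{\alpha\text{ live}}+\frac{b_\alpha'^+}{\|b'^+\|}\Big),\qquad\dot r_\alpha=K^{-i}\frac{b_\alpha^+}{\|b^+\|},$$
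where $0/0=0$ and live nodes are defined in Lemma C.1. Choose $\dot w$ so that $\dot\chi=0$, which gives $\|\dot w\|\le\|\dot v\|$. The direction has norm at most $C\sqrt A\,K^{-i}$.

Every term attaining the maximum $\hat P_i$ decreases at rate at least $1$. So $P_i$ decreases at some rate $\gamma\ge1$, and the $T_\alpha$ of depth $i$ change at rate at most $2\gamma$. By (C.1), the deeper layers change at total rate at most $C\omega\gamma$. Hence $\Gamma$ decreases at rate at least $1/2$. All subgradients therefore have norm at least $K^i/(C\sqrt A)\ge K^j/A$. ∎

**Proof of Proposition 3.5.** While $v_o(x_n)<M$, we have $\Phi(x_n)>M>\tau$, so $\|\nabla\phi(x_n)\|\ge1/A$ by (A.1). If $q$ is the first index with $v_o(x_q)\ge M$, then $[0,q]$ is a phase of the root in the sense of Appendix C. Lemma C.4 gives $q\ge A^{-11J}MB^J\ge MB^{J-1}$. ∎

**Proof of Theorem 3.1.** For $a>0$, put $g(x)=2A\epsilon a\,\phi(x/a)$. Definition 2.3 is invariant under this scaling. Hence every $\delta$-descent sequence for $g$ has $\|\nabla g(x_n)\|\ge2\epsilon$ for $n<MB^{J-1}$.

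By Appendix A,
$$\|\nabla\phi(x)-\nabla\phi(x')\|\le\min\{2B^3,\|x-x'\|/\kappa\}\le2B^3\big(\|x-x'\|/\kappa\big)^\nu.$$
Set $\sigma=3J/2+6+4/\nu$. Since $4A\le B$:

- $\nabla g$ is $(1,\nu)$-Hölder as soon as $a\ge\epsilon^{1/\nu}B^\sigma$;
- $g$ is $(\epsilon B^4/a)$-weakly convex, and convex if $M=1$;
- $g(0)-\inf g\le4A\epsilon aM$.

*Case $\ell=0$.* Let $B$ be the largest power of two with $B^{\sigma+1}\le\epsilon^{-(2+c)}$. Take $M=1$ and $a=1/(4A\epsilon)$. Assumption 2.1 holds, and $B^{J-1}$ is of order
$$\epsilon^{-(2+c)(J-1)/(\sigma+1)}.$$
At a minimizer $z$ of $\Phi+\|\cdot\|/(2A)$, the function $\Phi$ has a subgradient of norm at most $1/(2A)$. So $\Phi(z)=0$ by Proposition 3.4, and $\|z\|\le4A$. Thus $az$ minimizes $g$ and $\|az\|\le1/\epsilon$.

*Case $\ell>0$.* Let $B$ be the largest power of two with $\ell B^{\sigma-4}\le\epsilon^{-c}$. Take $a=\epsilon B^4/\ell$ and $M=\lfloor\ell\epsilon^{-2}B^{-5}\rfloor$. For large $J$ and small $\epsilon$ we have $2\le M\le2^B$. Assumption 2.1 holds, and $MB^{J-1}$ is of order
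$$\epsilon^{-2-c(J-6)/(\sigma-4)}.$$

In both cases the exponent of $1/\epsilon$ tends to $p_*$ as $J\to\infty$. Fix $J$ so that it exceeds $p_*-\eta/2$, then take $\epsilon$ small. ∎

## C Lemmas

Lemma C.1 uses only the definitions. The other lemmas also use Proposition 3.4.

**Lemma C.1 (Few live nodes and weak coupling).** Call a node $\alpha$ of depth $j$ *live* at $(x,\zeta)$ if $\max\{a_\alpha,e_\alpha\}\ge P_j$. At most $A$ nodes of each depth are live.

Let $\Delta$ denote the difference between any two points $(x,\zeta)$, and let $x^{(j)}$ collect the coordinates $r,v$ of depth $j$. For $\alpha$ of depth $j\ge1$, with $\pi$ ranging over depth $j-1$,
$$\begin{aligned}|\Delta a_\alpha|&\le\omega\max_\pi|\Delta T_\pi|+K^{j-1}\|\Delta x^{(j)}\|,\\ |\Delta\hat P_j|&\le\omega\max_\pi|\Delta T_\pi|+2K^j\|\Delta x^{(j)}\|,\\ |\Delta P_j|&\le|\Delta\hat P_j|+\omega|\Delta\zeta|+\omega|\Delta F_{j-1}|.\end{aligned}\tag{C.1}$$
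Consequently, for $\alpha$ of any depth $j$,
$$\begin{aligned}|\Delta P_j|+|\Delta F_j|+|\Delta T_\alpha|&\le C\big(K^j\|\Delta x\|+\omega|\Delta\zeta|\big),\\ |\Delta\hat P_j|&\le C\big(K^j\|\Delta x\|+\omega^2|\Delta\zeta|\big),\\ |\Delta a_\alpha|&\le C\big(K^{j-1}\|\Delta x\|+\omega^2|\Delta\zeta|\big).\end{aligned}\tag{C.2}$$

*Proof.* For $\alpha=(\pi,h,s)$ we have $b_\alpha/K=a_\alpha+m_\alpha(|\theta_\alpha|-12)$ and $P_j\ge b_\alpha/K+b_\alpha'^+$. Hence
$$\max\{a_\alpha,e_\alpha\}\le P_j+m_\alpha(13-|\theta_\alpha|).$$
A live node thus has $|t_\pi-s|\le13h$. As $s\ge14h$, its parent has $T_\pi>0$ and is live. Each parent has at most $27|\mathcal H|$ live children, which proves the first claim.

The function $m_\alpha\theta_\alpha$ is $\mu\sqrt h$-Lipschitz in $T_\pi$. For each $h\in\mathcal H$ we have $\sum_sh\,\psi_\pi'(t_\pi-s)^2\le5$. So the block of $b$ indexed by the children of $\pi$ is $2K\mu\sqrt{5|\mathcal H|}$-Lipschitz in $T_\pi$. This block does not depend on $T_\pi$ while $T_\pi\le0$.

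Between two points, at most $2A$ parents therefore matter, and $2K\mu\sqrt{10A|\mathcal H|}\le\omega$. This gives (C.1), and (C.2) follows by induction on $j$. ∎

**Lemma C.2 (Hidden coordinates).** Let $S$ be a set of coordinates that vanish at $x$. They also vanish in $\nabla\phi(x)$ in each of the following cases:

1. $S=\{w_{\alpha,h,s}\}$ and $\chi_{\alpha,h,s}(x)<-\tau$;
2. $S$ consists of the coordinates owned by a node $\beta\ne o$ and its descendants, $T_\beta(x)<-\tau$, and $b_\beta(x)<-\tau$.

*Proof.* Let $z$ minimize $\Phi+\|\cdot-x\|^2/(2\kappa)$ on the subspace where $S$ vanishes. Then $\|z-x\|\le\tau B^{-3}$, so the quantities in the statement are negative at $z$.

We claim that $\Phi$ does not depend on $S$ near $z$. This is clear in case 1.

In case 2, at $z$ we have $e_\beta=a_\beta<P_j$, where $j$ is the depth of $\beta$. Moreover $b_\beta$, $b'_\beta$ and the walls of $\beta$ are negative. Every child $\alpha$ of $\beta$ has $\theta_\alpha<0$, hence $T_\alpha<0$ and $b_\alpha<0$. By induction, all the terms $e,b,b',\chi$ attached to the subtree are strictly inactive. Deleting them leaves $\Gamma$ unchanged near $(z,\Phi(z))$, and the remaining formula does not involve $S$. The claim follows from the uniqueness of the fixed point.

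So $z$ is a local minimizer on the whole space. By strong convexity it is the global one, and $\nabla\phi(x)=(x-z)/\kappa$. ∎

Now fix a $\delta$-descent sequence for $\phi$ and write $\phi_n=\phi(x_n)$. A coordinate of $x_{n+1}$ vanishes if it vanishes in $\nabla\phi(x_0),\dots,\nabla\phi(x_n)$. This is our only use of the span condition.

**Lemma C.3 (Large gradients freeze the shallower layers).** Let $-1\le j<J$. Suppose that $Q_j(x_k)>\tau$ for $n\le k<n'$, and put $D=\phi_n-\phi_{n'}$. Then, between $x_n$ and $x_{n'}$:

1. $K^j\|x_{n'}-x_n\|\le C\omega^2D$;
2. $P_j$, $F_j$, the $T_\alpha$ of depth $j$ and the $f_\beta$ of depth $j+1$ vary by at most $C\omega(D+\tau)$;
3. for $\alpha$ of depth $j$, the difference $a_\alpha-\hat P_j$ varies by at most $C\omega^2(D+\tau)$;
4. $D\le2Q_j(x_n)+C\tau$.

For $j=-1$, the undefined quantities are omitted.

*Proof.* By (1.1) and (A.1), $D\ge\delta K^{j+1}A^{-1}\|x_{n'}-x_n\|$. Since $A/K=\omega^2$, this is item 1. Items 2 and 3 follow from (C.2), as $|\Delta\Phi|\le D+\tau$. Finally $D\le Q_j(x_n)+|\Delta F_j|+\tau$, and item 2 gives item 4. ∎

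A *phase* of a node $\alpha$ of depth $j$ is an interval of indices $[p,q]$ such that:

- **[a]** $v_\alpha$ vanishes at $x_0,\dots,x_p$, and $q$ is the first index with $u_\alpha(x_q)\ge R_\alpha$;
- **[b]** $Q_{j-1}(x_n)>\tau$ for $p\le n<q$;
- **[c]** at $x_p$ we have $T_\alpha\ge-\tau$ and $\omega Q_{j-1}\le P_j\le6R_\alpha m_\alpha$.

**Lemma C.4 (Length of a phase).** Every phase of a node $\alpha$ of depth $j$ satisfies
$$q-p\ge A^{-11(J-j)}R_\alpha Z_\alpha,\qquad\text{where }Z_\alpha=\min\big\{B^{J-j},\ (m_\alpha/\tau)^{2/3}\big\}.$$

*Proof.* We use downward induction on $j$. Write $R,m,Z$ for $R_\alpha,m_\alpha,Z_\alpha$, and set
$$\bar\tau=\tau/m,\qquad t_n=t_\alpha(x_n),\qquad E(n,n')=(\phi_n-\phi_{n'})/m.$$
Since $q>p$, the claim is trivial if $j=J$. It is also trivial if $0<j<J$ and $Z\le A^8$, while the root has $Z=B^J>A^8$. We may thus assume that $j<J$, $Z>A^8$ and $q-p\le RZ$. As $\bar\tau\le Z^{-3/2}$, this gives
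$$\bar\tau\le1/Z\le\omega,\qquad(q-p)\bar\tau\le\omega R.\tag{C.3}$$

Call an index $n\in[p,q-1]$ *low* if $Q_j(x_n)\le\tau$, and *high* otherwise. Define the record of the work and its increments by
$$Y_n=\min\Big\{R,\ \max_{k\le n}u_\alpha(x_k)\Big\},\qquad\varrho_n=Y_{n+1}-Y_n.$$
By [a], $\sum_{n=p}^{q-1}\varrho_n=R$.

*Step 1: high steps do little work.* By [b], Lemma C.3 applies with $j-1$ throughout the phase. With [c] and $K\omega^2=A$, it gives
$$E(p,q)\le CR/\omega,\qquad\varrho_n\le K^j\|x_{n+1}-x_n\|/m\le CA\,E(n,n+1).\tag{C.4}$$
At a high index, the lemma applied with $j$ gives $\varrho_n\le C\omega^2E(n,n+1)$. High steps thus contribute at most $C\omega R$ to $\sum\varrho_n$.

In particular there is a first low index $n_0$, and $Y_{n_0}\le C\omega R$. Apply Lemma C.3 with $j$ on $[p,n_0]$. By [c] and (C.4), at $x_{n_0}$ we have
$$P_j\le CRm,\qquad a_\alpha-\hat P_j\ge-C\omega Rm.$$

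At a low index, $Q_{j-1}\le P_j+\tau$. Also $P_j\le\hat P_j+\tau$, because $P_j>\hat P_j$ forces $P_j=\omega Q_{j-1}\le\omega(P_j+\tau)$. Using item 4 of Lemma C.3 with $j-1$ on $[n_0,q]$, we conclude that
$$E(n_0,q)\le CR,\qquad t_{n_0}\ge-C\omega R.\tag{C.5}$$

*Step 2: the walls limit each low step.* Let $n$ be low. By (C.2) and (C.4),
$$W(x_{n+1})\le Q_j(x_{n+1})\le2\tau+|F_j(x_{n+1})-F_j(x_n)|\le Cm\big(A\,E(n,n+1)+\bar\tau\big).$$
Suppose that $\varrho_n\ge4B^{-2}$. Take the power of two $h\in\,]\varrho_n/8,\varrho_n/4]$ and the point $s\in h\mathbb Z\cap[Y_n+h,Y_n+2h[$. They index a wall of $\alpha$.

Up to time $n$ we have $u_\alpha\le s-h$. So if $A^2mh>\tau$, Lemma C.2 shows inductively that $w_{\alpha,h,s}=0$ up to time $n+1$. Since $u_\alpha(x_{n+1})\ge s+h$, we then have $W(x_{n+1})\ge A^2mh$.

In all cases, therefore,
$$\varrho_n\le4B^{-2}+C\,E(n,n+1)/A+C\bar\tau.\tag{C.6}$$

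A *jump* is a pair $n<n'$ of consecutive low indices. Its *energy* is $E=E(n,n')$, and it is *short* if $E\le1/B$.

By (C.5), at most $CRB$ low indices fail to start a short jump. By (C.3), (C.5) and (C.6), they contribute at most $CR/A$ to $\sum\varrho_n$. The first steps of the short jumps therefore contribute at least $R/2$. By (C.4),
$$\sum_{\text{short jumps}}E\ \ge\ \frac R{CA}.\tag{C.7}$$

*Step 3: most of this energy moves the clock to new values.* Consider any jump. At its endpoints, $mt_\alpha$ is within $2\tau$ of $f_\alpha-\phi$. Apply Lemma C.3 with $j-1$ on $[n,n']$, and with $j$ on subintervals of $[n+1,n']$. With $\mathrm{err}=C(\omega E+\bar\tau)$, we get
$$t_{n'}\ge t_n+E-\mathrm{err},\qquad|t_k-t_{n'}|\le\mathrm{err}\quad\text{for }n<k\le n'.\tag{C.8}$$

Let $U_n=\max\{0,t_0,\dots,t_n\}$ and $D_n=U_n-t_n\ge0$. Since $t_\alpha\le u_\alpha$, Step 1 gives $D_{n_0}\le C\omega R$. By (C.8),
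$$D_{n'}\le D_n-\min\{D_n,E\}+\mathrm{err}.$$
Summing over all jumps and using (C.3) and (C.5) gives $\sum\min\{D_n,E\}\le C\omega R$. So the jumps with $D_n>E/4$ have total energy at most $CR/A^2$.

Call a jump *good* if it is short and $D_n\le E/4$. By (C.7),
$$\sum_{\text{good jumps}}E\ \ge\ \frac R{CA}.\tag{C.9}$$

*Step 4: each good jump is paid for.* We claim that a good jump satisfies
$$n'-n\ge\tfrac1{64}\,A^{-11(J-j-1)}\mu\,EZ.\tag{C.10}$$
This is trivial if $EZ\le A^8$, so assume $EZ>A^8$.

Take the power of two $h\in\,]E/64,E/32]$. Then $h\in\mathcal H$ and $\mathrm{err}\le h$. Take $s\in h\mathbb Z$ with $t_{n'}-s\in[3h,4h[$. By (C.8),
$$s-U_n\ge\tfrac34E-5h\ge19h,\qquad s\le t_{n'}\le u_\alpha(x_{n'})<R.$$
So $\beta=(\alpha,h,s)$ is a child of $\alpha$. It satisfies $\tau/m_\beta\le\mu^{-1}(hZ)^{-3/2}\le\omega$, and
$$\theta_\beta(x_k)\le-1\quad\text{for }k\le n,\qquad\qquad2\le\theta_\beta(x_k)\le5\quad\text{for }n<k\le n'.$$

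Let $p'$ be the first index with $T_\beta(x_{p'})\ge-\tau$, or $+\infty$ if there is none. For $k\le n'$, the equality $r_\beta(x_k)=0$ implies $b_\beta(x_k)\le-2Km_\beta<-\tau$. By Lemma C.2 and induction, all the coordinates of the subtree of $\beta$ vanish up to time $\min\{p',n'\}$.

It follows that $n<p'<n'$:

- if $p'\le n$, then $T_\beta(x_{p'})\le a_\beta(x_{p'})\le-m_\beta<-\tau$, a contradiction;
- if $p'\ge n'$, then $Q_j(x_{n'})\ge e_\beta(x_{n'})\ge2m_\beta>\tau$, although $n'$ is low.

At $x_{p'}$ we have
$$\omega Q_j\le P_{j+1}\le a_\beta+\tau\le6m_\beta.$$
All indices in $[p',n'-1]$ are high. Lemma C.3 thus gives first $\phi_{p'}-\phi_{n'}\le Cm_\beta/\omega$, and then $K^j|r_\beta(x_{n'})|\le C\omega m_\beta$. Since $e_\beta(x_{n'})\le Q_j(x_{n'})\le\tau$,
$$u_\beta(x_{n'})=\frac{a_\beta(x_{n'})-e_\beta(x_{n'})}{m_\beta}\ge2-C\omega\ge1.$$

Hence $\beta$ has a phase $[p',q']$ contained in $[n,n']$. Because $h\le1/B$, we have $Z_\beta\ge\mu hZ$. The induction hypothesis now gives (C.10).

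Finally, jumps do not overlap. Summing (C.10) over the good jumps and using (C.9) with $\mu=A^{-9}$,
$$q-p\ \ge\ \frac{A^{-11(J-j-1)}}{CA^{10}}\,RZ\ \ge\ A^{-11(J-j)}RZ.\qquad∎$$
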